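# Belief Propagation Computes the Marginal Likelihood of the Sparse Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully Bayesian inference in the stochastic block model (SBM) rests on the marginal likelihood. At bounded average degree, exponentially many cluster assignments contribute to it, and it is usually approximated by belief propagation (BP) without a guarantee at the precision that model selection needs. We prove that the Bethe free energy equals the log-likelihood up to a bounded correction, and we identify the correction up to $O(1/N)$, where $N$ is the number of nodes. It consists of a sum over cycles and one $K\times K$ determinant. For uniform priors, this yields a polynomial-time algorithm that finds the number of clusters $K$ and evaluates the log marginal likelihood of every candidate $K'\ge K$ with error $N^{-1+\varepsilon}$. The results hold for general block structures whose signal-to-noise ratio exceeds a constant times the logarithm of the degree.

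## 1 Introduction

Bayesian model selection for the SBM compares the marginal likelihoods $p(X\mid K)$, in which the assignments and the parameters are both integrated out. Once $K$ is large enough, the logarithms of these quantities differ only on the scale of $\log N$. An approximation must be more accurate than that to rank the candidates, and its error must vanish if it is to give Bayes factors.

When degrees grow faster than $\log N$, one assignment dominates the likelihood up to relabeling (Bickel et al., 2013). At bounded degree, a positive fraction of the nodes remains uncertain. Hayashi, Konishi and Kawamoto (2016) proposed a criterion for this regime, F²IC, with a stated error of $O(1/N)$ under a condition on small clusters. That criterion contains an expectation under the exact posterior. Their algorithm replaces it by a lower bound optimized with BP, and they point out that this step loses the guarantee.

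We show that BP can reach essentially this accuracy when the right terms are added. Our contributions are as follows.

- We express the likelihood through the BP fixed point with relative error $O_p(1/N)$. In particular, the error of the Bethe approximation is bounded (Section 3.1).
- We integrate out the parameters and obtain an explicit criterion with error $O_p(N^{-1+\varepsilon})$ (Section 3.2).
- We compute the criterion in polynomial time. For standard conjugate priors, a single fit gives the marginal likelihoods of all larger models, and selection is consistent (Section 4).

**Notation.** "W.h.p." means with probability tending to one as $N\to\infty$. The symbol $*$ denotes the entrywise product. Products, exponentials and logarithms of vectors are also entrywise.

## 2 Background

### 2.1 SBM

Let $X$ be a simple graph on $N$ nodes with edge set $E$. Node $i$ has neighbor set $\partial i$ and degree $d_i$. The assignments $Z=(z_i)$ are independent 1-of-$K$ vectors with mean $\gamma$. Given $Z$, nodes in clusters $k$ and $l$ are joined independently with probability $\pi_{kl}$.

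We use the natural parameter $\theta=(\eta,\Theta)$, where $\eta_k=\log(\gamma_k/\gamma_K)$ and $\Theta_{kl}=\log(\pi_{kl}/(1-\pi_{kl}))$. Its dimension is $D=K-1+K(K+1)/2$. Put
$$A_{kl}=e^{\Theta_{kl}},\qquad J_{kl}=-N\log(1-\pi_{kl}),\qquad \tilde\gamma_k=\gamma_ke^{J_{kk}/2N}.$$
With $\bar z=N^{-1}\sum_iz_i$, the joint likelihood is exactly
$$p(X,Z\mid\theta)=\prod_i\tilde\gamma^\top z_i\ \prod_{ij\in E}z_i^\top Az_j\ \exp\Big(-\frac N2\bar z^\top J\bar z\Big).\tag{1}$$

### 2.2 BP

We use BP with an external field for the non-edges (Decelle et al., 2011). With $\bar m=N^{-1}\sum_im_i$, one sweep updates in parallel the probability vectors
$$\mu^{i\to j}\propto\tilde\gamma*e^{-J\bar m}*\prod_{k\in\partial i\setminus j}A\mu^{k\to i},\qquad m_i=\frac1{\zeta_i}\,\tilde\gamma*e^{-J\bar m}*\prod_{k\in\partial i}A\mu^{k\to i}.\tag{2}$$
Starting BP from an assignment $Z$ means setting $\mu^{i\to j}=m_i=z_i$.

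At a fixed point, the edge belief
$$b_{ij}(k,l)=\mu^{i\to j}_kA_{kl}\mu^{j\to i}_l/\zeta_{ij}$$
has marginals $m_i$ and $m_j$. Here $\zeta_i$ and $\zeta_{ij}$ are normalizing constants. The Bethe free energy, signed as a log-likelihood, is
$$F(\theta)=\sum_i\log\zeta_i-\sum_{ij\in E}\log\zeta_{ij}+\frac N2\bar m^\top J\bar m.\tag{3}$$

### 2.3 EM Algorithm

The E-step runs BP. The M-step sets
$$\gamma\leftarrow\bar m,\qquad \pi_{kl}\leftarrow\frac{\sum_i\sum_{j\in\partial i}b_{ij}(k,l)}{N^2\bar m_k\bar m_l-N\bar m_k\mathbb I(k=l)}.\tag{4}$$

### 2.4 The Sparse Regime

The graph is generated with $K\ge2$ clusters, assignments $Z^*$, proportions $\gamma^*$ and $\pi^*_{kl}=c^*_{kl}/N$. The values $\gamma^*_k$ and $c^*_{kl}$ are positive and do not depend on $N$. Define the degree scale, the contrast and the signal-to-noise ratio by
$$d=\max c^*_{kl},\qquad\lambda=\log\frac{\max c^*_{kl}}{\min c^*_{kl}},\qquad s=d\lambda^2.$$
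Fix $\beta\in(0,1)$ and $\varepsilon\in(0,1/10)$. All our results use the following assumptions.

**(A1)** $\min_k\gamma^*_k\ge\beta$ and $\lambda\le1/\beta$. For $k\ne k'$, $\max_l|\log(c^*_{kl}/c^*_{k'l})|\ge\beta\lambda$.

**(A2)** $s\ge C_0\log(2+d)$, where $C_0=C_0(\beta,\varepsilon)$ is a sufficiently large constant.

Every positive affinity matrix with distinct rows satisfies (A1) for some $\beta$. It then satisfies (A2) after multiplication by a large enough constant. No assortativity, full rank or difference in expected degrees is needed.

For two symmetric clusters and small $s$, the graph is contiguous to an Erdős–Rényi graph (Mossel et al., 2015). Thus (A2) is within a factor of order $\log d$ of what any consistent selection of $K$ over this class requires.

For small constants $\delta,\delta'>0$ depending only on $\beta$ and $\varepsilon$, let
$$\mathcal U=\{\theta:\|\eta-\eta^*\|_\infty\le\delta,\ \|\Theta-\Theta^*\|_\infty\le\delta\lambda\},\qquad n_0=\delta'\lambda N.$$
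Write $\operatorname{err}(Z)=\#\{i:z_i\neq z_i^*\}$. Positive constants $c,C$ depend only on $\beta,\varepsilon$. The constant $c'>0$ and the constants implicit in $O$ and $O_p$ may also depend on the true model and the prior.

## 3 Asymptotic Evaluation of Marginals

We first specify which fixed point is used. All proofs are in the Appendix.

**Proposition 1.** *W.h.p. the following statements hold.*

1. *For every $\theta\in\mathcal U$, BP converges to one and the same fixed point from every $Z$ with $\operatorname{err}(Z)\le n_0$. Any inverse polynomial accuracy is reached in $O(\log N)$ sweeps.*
2. *At this fixed point, $F$ is smooth on $\mathcal U$ and $cNI\preceq-\nabla^2F\preceq CdNI$.*
3. *The EM map is a contraction of $\mathcal U$ with factor $1/2$. Its fixed point $\hat\theta$ maximizes $F$ and lies within $e^{-cs}$ of $\theta^*$.*

### 3.1 Asymptotic Likelihood

At the fixed point, define the $K\times K$ matrices
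$$V_i=\operatorname{diag}(m_i)-m_im_i^\top,\qquad G_{ij}(k,l)=\frac{b_{ij}(k,l)}{m_i(k)m_j(l)}-1.$$
Let $L=\lceil\varepsilon\log N/(10\log d)\rceil$. The *susceptibility* is
$$\chi=\frac1N\sum_{(i_0,\dots,i_r)}V_{i_0}G_{i_0i_1}V_{i_1}\cdots G_{i_{r-1}i_r}V_{i_r}.$$
The sum runs over directed self-avoiding paths of $X$ with at most $L$ nodes, including single nodes. A cycle $\Gamma=(i_1,\dots,i_r)$ of $X$ has weight
$$w(\Gamma)=\operatorname{tr}(V_{i_1}G_{i_1i_2}\cdots V_{i_r}G_{i_ri_1}).$$
Counting each unoriented cycle once, define the *loop correction*
$$\Lambda(\theta)=\sum_{\text{cycles }\Gamma\subset X,\ |\Gamma|\le L}\log(1+w(\Gamma))-\frac12\log\det(I+J\chi).\tag{5}$$

**Theorem 2.** *We have $\sup_{\mathcal U}|\Lambda|=O_p(1)$. Uniformly over all $\theta$,*
$$p(X\mid\theta)=\big(1+O_p(N^{-1})\big)\sum_{\sigma:\ \sigma\theta\in\mathcal U}e^{F(\sigma\theta)+\Lambda(\sigma\theta)}+O_p(e^{-c'N})\,p(X\mid\theta^*),\tag{6}$$
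*where $\sigma$ ranges over the relabelings of the $K$ clusters.*

In particular, $\log p(X\mid\theta^*)$ differs by $O_p(1)$ from the largest Bethe free energy in the sum. The first term of (5) accounts for the cycles that BP ignores. The second accounts for fluctuations in cluster sizes, which the external field ignores.

### 3.2 Asymptotic Marginal Likelihood

Let the prior density $p(\theta)$ be invariant under relabeling. It may depend on $N$. Assume that the first two derivatives of $\log p$ are $O(1)$ on $\mathcal U$ and that $\log p(\theta^*)\ge-o(N)$. A symmetric Dirichlet prior on $\gamma$ with i.i.d. beta priors on the $\pi_{kl}$ qualifies. So does the same prior with i.i.d. gamma laws for the $N\pi_{kl}$.

Define the *loop-corrected information criterion*
$$\mathrm{LIC}=F(\hat\theta)+\Lambda(\hat\theta)-\frac12\log\det\frac{-\nabla^2F(\hat\theta)}{2\pi}+\log p(\hat\theta)+\log K!.\tag{7}$$

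**Theorem 3.** $\ \log p(X\mid K)=\mathrm{LIC}+O_p(N^{-1+\varepsilon})$.

The Hessian in (7) includes the response of the messages to $\theta$. It therefore accounts for the information lost by not observing $Z$, which a plug-in complete-data Hessian omits.

## 4 Posterior Inference and Model Selection

### 4.1 Other Numbers of Clusters

For every candidate number of clusters, let $\gamma$ be Dirichlet$(\alpha,\dots,\alpha)$ and let the $\pi_{kl}$ be independent Beta$(a,b)$. Put $g(k)=\Gamma(k\alpha)/\Gamma(N+k\alpha)$, where $\Gamma(\cdot)$ is the gamma function.

**Theorem 4.** *Suppose $\alpha<aK$. If $K'<K$, then $p(X\mid K')\le e^{-c'N}p(X\mid K)$ w.h.p. For every fixed $K'\ge K$,*
$$\log p(X\mid K')=\mathrm{LIC}+\log\left[\binom{K'}K\frac{g(K')}{g(K)}\right]+O_p\big(N^{-\min(1,\,aK-\alpha)+\varepsilon}\big).\tag{8}$$
*Hence, for any fixed $K_{\max}\ge K$, the maximizer of the marginal likelihood over $1,\dots,K_{\max}$ equals $K$ w.h.p.*

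For uniform priors, $\alpha=a=b=1$, the error is $O_p(N^{-1+\varepsilon})$. It also vanishes for $\alpha=a=b=1/2$.

### 4.2 Algorithm

Let $\hat d$ be the observed average degree. Identify $X$ with its adjacency matrix, and let $C_1=C_1(\beta)$ be a large constant.

**Algorithm 1** (input: $X,\beta,\varepsilon$ and the prior).

1. Delete all edges at nodes of degree above $3e^{1/\beta}\hat d$, obtaining $X^\circ$. Let $\hat P$ be a best rank-$\lfloor1/\beta\rfloor$ approximation of $X^\circ$.
2. For $k=1,\dots,\lfloor1/\beta\rfloor$, solve $k$-means for the rows of $\hat P$, with centers restricted to rows. Stop at the first $k=\hat K$ whose cost is at most $C_1\hat d$. Call the assignment $Z$.
3. Let $y_i(Z)=\sum_j(X^\circ_{ij}-\hat d/N)z_j$, and fix as centers the cluster averages of these vectors. For $\lceil\log_2N\rceil$ rounds, assign every $i$ to the center nearest to the current $y_i(Z)$.
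4. Initialize $\theta$ by (4) applied to $Z$. Run EM, starting each BP run from $Z$.
5. Return $\hat K$ and (7), using $\hat d$ in place of $d$ in $L$.

**Theorem 5.** *W.h.p. Algorithm 1 returns $\hat K=K$. Its output equals $\log p(X\mid K)+O_p(N^{-1+\varepsilon})$. Steps 1 and 2 take polynomial time, and the remaining steps take $O_p(N^{1+\varepsilon})$ arithmetic operations.*

## 5 Related Work

**Bayesian methods and model selection.** Common criteria use the integrated classification likelihood (Daudin et al., 2008), a mean-field bound (Latouche et al., 2012), or the Bethe free energy (Decelle et al., 2011). Combining BP with Laplace's method, and avoiding a separate fit for each $K$, is the program of Hayashi et al. (2016).

Consistency results for penalized likelihoods, such as Wang and Bickel (2017) and Cerqueira and Baptistão (2026), assume growing degrees. Metodiev et al. (2026) give a Monte Carlo estimator of the marginal likelihood that is consistent as the simulation length grows. Theorem 5 bounds both the error and the running time as the graph grows.

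**Accuracy of the Bethe approximation.** The leading, order-$N$ term of the expected log-likelihood is known for several sparse block models (Coja-Oghlan et al., 2018; Gu and Polyanskiy, 2023).

The closest results at constant order concern the undetectable phase, where the relevant fixed point is uninformative. There the likelihood ratio is asymptotically a product over cycles (Mossel et al., 2015; Mossel, Sly and Sohn, 2024). Theorem 2 treats an informative fixed point that depends on the whole graph. I know of no earlier constant-order formula in that setting.

Cycle corrections for sparse spin systems were predicted by the replica method (Ferrari et al., 2013). Rigorous relatives include Chandrasekaran et al. (2011) for independent sets, Macris and Vuffray (2012) for codes, and Helmuth et al. (2023) for the random cluster model.

**Techniques.** The loop series is due to Chertkov and Chernyak (2006), and we use the form in Sudderth et al. (2007). The core construction follows Alon and Kahale (1997); Feige et al. (2006) applied such cores to message passing. The spectral step follows Lei and Rinaldo (2015) and Le et al. (2017). The proof of Theorem 4 combines subgraph moments (Bickel et al., 2011) with a prior-mass comparison in the style of Rousseau and Mengersen (2011).

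## 6 Discussion

Under (A1) and (A2), the marginal likelihood of a bounded-degree SBM can be computed with vanishing relative error, even though a positive fraction of the assignments cannot be recovered. The guarantees concern Algorithm 1; they do not establish consistency of the original F²AB iteration.

The range between the detectability threshold and (A2) remains open. Our proof uses the logarithm in (A2) to make the series over paths and loops converge absolutely. Removing it would require exploiting cancellations between edges and non-edges.

# Appendix

The constants are chosen in the following order. First come $c_1$ and $\delta$, which depend only on $\beta$. Then we choose a large integer $q$, a small $\delta'$, and finally $C_0$. Put $\rho=e^{-c_1s}$.

The assumptions imply that $K\le1/\beta$, that $d$ is large and that $1/\lambda\le\sqrt d$. By (A2), factors $d^C$ and $\lambda^{-C}$ can be absorbed into $e^{-cs}$. Except in Lemma 10, we condition on $Z^*$ and assume that its proportions are within $N^{-1/3}$ of $\gamma^*$, which holds w.h.p.

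## A Estimates on the Graph

A node in true cluster $k$ is *typical* if, for every $l$, its number of neighbors in true cluster $l$ is within $\delta d\lambda$ of $\gamma^*_lc^*_{kl}$. Typical nodes have degree at most $2d$.

Start with the set of atypical nodes. Repeatedly add a node having at least $\delta d\lambda$ neighbors in the current set, and call the final set $W$. Then:

- a node outside $W$ is typical and has fewer than $\delta d\lambda$ neighbors in $W$;
- a node in $W$ is atypical or has at least $\delta d\lambda$ neighbors in $W$.

Put $\rho_i=1$ on $W$ and $\rho_i=\rho$ elsewhere.

Let $X'$ be an independent multigraph with Poisson$(d/N)$ edges on every pair and Poisson$(d/N)$ self-loops at every node. It will be used to bound the effect of non-edges. If the set $U$ spans $e(U)$ edges of $X+X'$, put
$$\omega_q(U)=e^{q\lambda e(U)}\prod_{i\in U}\rho_i(d+d_i)^q.$$
Degrees and $W$ always refer to $X$. Write $\omega_q^\circ$ for the same weight with $X'$ omitted.

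**Lemma 6.** *There is an event $\mathcal G$, holding w.h.p., on which $|E|\le dN$ and:*

*(a) every set $S$ of at most $4n_0$ nodes spans at most $\delta d\lambda|S|/10$ edges of $X$;*

*(b) $|W|\le e^{-cs}N$.*

*Moreover:*

*(c) for $v\le n_0$ and $j\in\{0,1,2\}$,*
$$\mathbb E\Big[\mathbb I_{\mathcal G}\sum_U\omega_q(U)\Big]\le N^{1-j}e^{-csv},$$
*where $U$ ranges over sets connected in $X+X'$ with $|U|=v$ and $e(U)\ge v-1+j$;*

*(d) w.h.p., $\sum_U\omega^\circ_q(U)\le Ne^{-cs}$, where $U$ ranges over sets connected in $X$ with $|U|\le n_0$.*

*Proof.* (a) Put $x=\delta d\lambda/10$ and $y=5ev/(\delta\lambda N)$. For $v\le4n_0$ and small $\delta'$, we have $y\le1/2$. The expected number of violating sets of size $v$ is at most
$$(eN/v)^vy^{xv}=\big(5e^2y^{x-1}/(\delta\lambda)\big)^v.$$
Since $x\ge\delta\sqrt d/10$, this is at most $2^{-v}$. It tends to zero for each fixed $v$, so its sum tends to zero.

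(b) By Chernoff's bound, a node is atypical with probability at most $e^{-cs}$. These events have pairwise covariance $O(1/N)$. After reducing $c$, there are therefore w.h.p. only $n\le e^{-cs}N$ atypical nodes. If $n+1$ further nodes were added, the resulting $2n+1$ nodes would span at least $\delta d\lambda(n+1)$ edges, contrary to (a).

(c) Enlarge $U$ to $S$ by adding every component of $X[W]$ that meets $U$. Then $S$ is connected, $e(S)-|S|\ge e(U)-|U|$, and $|S|\le2n_0$ on $\mathcal G$.

Let $t_i(S)=1$ if $i$ is atypical or has at least $\delta d\lambda$ neighbors in $S$, and let $t_i(S)=\rho$ otherwise. By construction, $\rho_i\le t_i(S)$ on $S$, and $\rho_i=1$ on $S\setminus U$. All sets $U$ producing a given $S$ therefore have total weight at most
$$2^{|S|}e^{q\lambda e(S)}\prod_{i\in S}t_i(S)(d+d_i)^q.\tag{9}$$

Now fix $S$, of size $n\le2n_0$. Let $d_i^S$ be the number of neighbors of $i$ in $S$. Let $B_i$ be the event that one of its neighbor counts *outside* $S$ differs from the corresponding $\gamma_l^*c^*_{kl}$ by more than $\delta d\lambda/2$. Then
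$$t_i(S)\le\rho+\mathbb I_{B_i}+e^{\lambda d_i^S-\delta s/2}.$$

The edges leaving $S$ at different nodes are independent of each other and of the edges inside $S$. For small $\delta'$, the mean outside counts are within $\delta d\lambda/4$ of their targets, so $\Pr(B_i)\le e^{-cs}$. Also, $(1+d_i^S)^q\le C\lambda^{-q}e^{\lambda d_i^S}$. By Cauchy–Schwarz, the expectation of (9) given the edges inside $S$ is at most
$$e^{-csn}x^{e(S)},\qquad x=e^{(q+4)\lambda},$$
with $c$ independent of $\delta'$.

The multiplicity $Y$ of a pair in $X+X'$ satisfies $\mathbb E[(Y)_rx^Y]\le(2dx/N)^re^{2d(x-1)/N}$, where $(Y)_r$ is the falling factorial. Choosing a spanning tree and $j$ further edges bounds the contribution of all sets of size $n$ by
$$\frac{N^n}{n!}\,n^{n-2+2j}\Big(\frac{2dx}N\Big)^{n-1+j}e^{2n^2d(x-1)/N}e^{-csn}\le N^{1-j}d^{Cn}e^{C\delta'sn-csn}.$$
Here $C$ is also independent of $\delta'$. Take $\delta'$ small and sum over $n\ge v$.

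(d) For fixed $n$, sum (9), with $X'$ omitted, over the connected sets of size $n$. This is a sum of bounded-radius local functions with polynomial growth in the degrees. Its variance is $O(N)$ by the Efron–Stein inequality, so it is within $o_p(N)$ of its mean. Sizes above a fixed $n_1$ contribute at most $Ne^{-csn_1}$ in expectation. Let $N\to\infty$ and then $n_1\to\infty$. ∎

We record two further facts. First, the expected number of connected sets in $X$ with $v\le2L$ nodes and more than $v$ edges is at most
$$\sum_{v\le2L}v^2d(ed)^v/N=o(1).$$
So w.h.p. every connected set $U$ of at most $2L$ nodes spans at most one cycle. Such a set contains at most $2|U|^2$ non-backtracking walks of any given length.

Second, let $r_i=\sum\omega_3^\circ(U)$, summed over connected sets $U\ni i$ with $|U|\le2L$. Expand $r_i^k$ and take the union of the $k$ sets. Since $\rho_i\le1$, this gives $r_i^k\le\sum\omega_{4k}^\circ(U)$, summed over connected $U\ni i$ with $|U|\le2kL$. Lemma 6(c) yields
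$$\sum_ir_i^k=O_p(N)\qquad(4k\le q).\tag{10}$$

## B Proof of Proposition 1

**Step 1: errors become confined to $W$.** Call a node *correct* if its belief and all its outgoing messages give each false cluster at most $\rho$ times the weight of the true cluster.

Suppose that $\|\bar m-\gamma^*\|_1\le\delta\lambda$. Let $i$ be typical, with at most $2\delta d\lambda$ incorrect neighbors. Each neighbor contributes at most $C\lambda$ in absolute value to a log-odds ratio in (2). After one update, the log-odds of the true cluster $k$ against another cluster $k'$ are therefore at least
$$\sum_l\gamma_l^*\Big(c^*_{kl}\log\frac{c^*_{kl}}{c^*_{k'l}}-c^*_{kl}+c^*_{k'l}\Big)-C(\delta s+1+d\rho).$$
The term $C\delta s$ covers the incorrect neighbors and the deviations of the counts, of $\bar m$ and of $\Theta$.

By (A1), the sum is at least $2c_1s$ for some $c_1=c_1(\beta)>0$. This fixes $c_1$. For small $\delta$, node $i$ is correct after the update.

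Let $B_t$ be the set of incorrect nodes outside $W$ after $t$ sweeps. The condition on $\bar m$ holds whenever $|B_t|\le n_0$. In that case, every node of $B_{t+1}$ has at least $\delta d\lambda$ neighbors in $B_t$.

Suppose $B_{t+1}$ had a subset $T$ of size $\lfloor|B_t|/2\rfloor+1$. Then $T\cup B_t$ would have at most $3|T|$ nodes and at least $\delta d\lambda|T|/2$ edges, contrary to Lemma 6(a). Hence $|B_{t+1}|\le|B_t|/2$.

After $O(\log N)$ sweeps, BP thus enters the set $\mathcal K$ of states in which all messages from outside $W$ are correct and $\|\bar m-\gamma^*\|_1\le\delta\lambda$. This set is invariant. It is convex in the coordinates given by $\bar m$ and the log-odds of the messages.

**Step 2: a sum over walks.** Measure changes of log-messages by their oscillation, that is, maximum minus minimum. The derivative of $\log\mu\mapsto\log A\mu$ is the stochastic matrix with entries $A_{kl}\mu_l/(A\mu)_k$. Its contraction factor is the largest total variation distance between two rows.

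This factor is at most a constant $\kappa\in(1/2,1)$, because the entries of $A$ have bounded ratios. It is at most $C\rho$ for a correct message. Put $\kappa_i=\min(\kappa,C\rho_i)$, and define
$$R_i=\sum_{r\ge0}\ \sum_{(i_0,\dots,i_r)}\kappa^{-(r+1)/2}(d+d_{i_r})\prod_{h=1}^r\kappa_{i_h},$$
summing over non-backtracking walks with $i_0=i$. Define $R_{i\to j}$ in the same way, with $i_1\ne j$. We claim that w.h.p.
$$\sum_i(d+d_i)\kappa_iR_i\le Ne^{-cs},\qquad R_i=O(1+r_i)\ \text{ uniformly in }i.\tag{11}$$

Weight each walk as in the first sum in (11). The walks with $n\le2L$ positions and node set $U$ have total weight at most $\kappa^{n/2}\omega_3^\circ(U)$.

If $L\le n\le2L$, then either $|U|\ge L$ or $U$ spans a cycle. By Lemma 6(c) with $j=0,1$, all such walks have total weight
$$\tau=O_p(Ne^{-csL}+\kappa^{L/2})=o_p(1).$$
A longer walk can be cut into blocks of $L$ to $2L$ positions, and its weight is at most the product of their weights. Thus all walks with at least $L$ positions contribute at most $\tau/(1-\tau)$. Lemma 6(d) and the definition of $r_i$ handle the shorter walks, proving (11).

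**Step 3: contraction.** Suppose that two states in $\mathcal K$ differ by $x_{i\to j}$ in the log-messages and by $y$ in $\|\bar m\|_1$. After a sweep, the differences satisfy
$$x'_{i\to j}\le\sum_{k\in\partial i\setminus j}\kappa_kx_{k\to i}+C_2dy,\qquad y'\le\frac CN\sum_i\kappa_i\Big(\sum_{k\in\partial i}\kappa_kx_{k\to i}+C_2dy\Big)$$
for a constant $C_2\ge1$. By definition,
$$\sqrt\kappa\,R_{i\to j}=d+d_i+\sum_{k\in\partial i\setminus j}\kappa_kR_{k\to i}.$$
Together with (11), this shows that BP contracts by the factor $\sqrt\kappa$ in the norm
$$\max\Big\{y,\ \max_{i\to j}\frac{x_{i\to j}}{C_2R_{i\to j}}\Big\}.$$
The weights are polynomially bounded by (10) and (11). This proves statement 1.

**Step 4: dependence on $\theta$.** The fixed point is smooth by the implicit function theorem. The direct derivative in $\theta$ of an update at $i$ is at most $C(d+d_i)$. Hence the derivative of the fixed point has bounded norm in the sense of Step 3. Using (11), we obtain
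$$\sum_i\|\nabla m_i\|+\sum_{ij\in E}\|\nabla b_{ij}\|\le C\sum_i(1+d_i)\rho_iR_i\le Ne^{-cs}.\tag{12}$$
The same bound holds for $\sum_i\|m_i-z_i^*\|+\sum_{ij\in E}\|b_{ij}-z_i^*z_j^{*\top}\|$.

The true node and edge counts are within $o_p(N)$ of their means. Therefore (4) maps $\mathcal U$ to within $e^{-cs}$ of $\theta^*$, and its derivative is at most $e^{-cs}$.

At a fixed point, (3) is stationary in the messages and in $\bar m$. Thus $\nabla F$ is the gradient, with the beliefs held fixed, of
$$N\bar m^\top\log\tilde\gamma+\sum_{ij\in E}\sum_{k,l}b_{ij}(k,l)\Theta_{kl}-\frac N2\bar m^\top J\bar m.$$
This function is maximized by (4). On $\mathcal U$, its negative Hessian lies between $cNI$ and $CdNI$. By (12), differentiating the beliefs changes the Hessian by at most $Ne^{-cs}$. Statements 2 and 3 follow. ∎

## C Proof of Theorem 2

We first evaluate the contribution of assignments near the truth,
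$$p_{\rm near}(\theta)=\sum_{\operatorname{err}(Z)\le2n_0}p(X,Z\mid\theta).$$

**Lemma 7.** *Uniformly on $\mathcal U$, $\Lambda=O_p(1)$ and $p_{\rm near}=e^{F+\Lambda}(1+O_p(1/N))$.*

*Proof.* All bounds below are free of $\theta$, which gives the uniformity.

**Step 1: an exact expansion.** Let $\nu=\bigotimes_im_i$ and $\tilde z_i=z_i-m_i$. The BP equations give
$$1+G_{ij}(k,l)=\frac{A_{kl}\zeta_{ij}}{(A\mu^{j\to i})_k(A\mu^{i\to j})_l}.$$
Hence $\|G_{ij}\|\le C\lambda$ and $1+G_{ij}(k,l)\ge c$. Also $m_i^\top G_{ij}=0$ and $G_{ij}m_j=0$. Substitution in (1) yields
$$p(X,Z\mid\theta)=e^F\,\nu(Z)\prod_{ij\in E}(1+\tilde z_i^\top G_{ij}\tilde z_j)\ \exp\Big(-\frac1{2N}\sum_{i,j}\tilde z_i^\top J\tilde z_j\Big).\tag{13}$$
The entries of $\tilde z_i$ sum to zero. We may therefore replace $J$ by $J-d\mathbf1\mathbf1^\top$, whose norm is at most $Cd\lambda$. The same replacement leaves $J\chi$ unchanged.

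Expand the last two factors of (13) as $\sum_\Gamma f_\Gamma(Z)$. A *diagram* $\Gamma$ consists of a subset of $E$, its solid edges, and a multiset of pairs and self-loops, its dashed edges. The factors of $f_\Gamma$ are:

- $\tilde z_i^\top G_{ij}\tilde z_j$ for a solid edge;
- $(-\tilde z_i^\top J\tilde z_j/N)^k/k!$ for a dashed pair of multiplicity $k$;
- $(-\tilde z_i^\top J\tilde z_i/2N)^k/k!$ for a dashed self-loop of multiplicity $k$.

Let $|\Gamma|$ be the number of nodes that $\Gamma$ touches, and put $w(\Gamma)=\mathbb E_\nu f_\Gamma$. For a solid cycle this agrees with Section 3.1.

**Step 2: moving the cutoff from assignments to diagrams.** We claim that
$$e^{-F}p_{\rm near}=\sum_{|\Gamma|\le n_0}w(\Gamma)+O(e^{-c'N}).\tag{14}$$

Fix $Z$ with $\operatorname{err}(Z)\le2n_0$. Let $S$ be the union of $W$ and the set of errors, so that $|S|\le3n_0$. Put $x_i=1$ on $S$ and $x_i=\sqrt\rho$ elsewhere. Then $\|\tilde z_i\|\le Cx_i^2$. Writing $|\Gamma\setminus S|$ for the number of nodes of $\Gamma$ outside $S$, we get
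$$\sum_\Gamma|f_\Gamma(Z)|\,\rho^{-|\Gamma\setminus S|/2}\le\exp\Big(C\lambda\sum_{ij\in E}x_ix_j+\frac{Cd\lambda}N\Big(\sum_ix_i\Big)^2\Big)\le\rho^{-n_0/100}.\tag{15}$$
For the last inequality, Lemma 6(a) bounds the exponent by $C(\delta+\delta')sn_0+CdN\sqrt\rho$. Here $C$ depends only on $\beta$, so small $\delta$ and $\delta'$ suffice.

Since $|W|\le n_0/20$, a union bound over $\lceil n_0/5\rceil$ errors outside $W$ gives
$$\nu(\operatorname{err}\ge n_0/4)\le\rho^{n_0/10}.\tag{16}$$

Consider first the terms with $|\Gamma|>n_0$ and $\operatorname{err}\le2n_0$. Either $\operatorname{err}\ge n_0/4$ or $|\Gamma\setminus S|\ge n_0/2$. By (15) and (16), their total absolute contribution is exponentially small.

Now let $|\Gamma|\le n_0$. The event $\operatorname{err}>2n_0$ requires more than $n_0$ errors outside $\Gamma$, and those errors are independent of $f_\Gamma$. Therefore
$$\mathbb E_\nu\big[|f_\Gamma|;\operatorname{err}>2n_0\big]\le2\rho^{n_0/10}\,\mathbb E_\nu\big[|f_\Gamma|;\operatorname{err}\le2n_0\big].$$
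Summing over $\Gamma$ and using (15) again proves (14).

**Step 3: only cycles matter.** The weight $w$ factorizes over connected components and vanishes if some node has degree one. Call a connected diagram a *polymer* if it has minimum degree at least two and at most $n_0$ nodes. A polymer is either a cycle, possibly of length one or two, or has more edges than nodes.

We have $\mathbb E_\nu\|\tilde z_i\|_1^r\le C2^r\rho_i$ for $r\ge1$. If $k_e$ denotes the dashed multiplicities, it follows that
$$|w(\Gamma)|\le u(\Gamma):=(C\lambda)^{\#\text{solid edges}}\prod_{i\in\Gamma}(C\rho_i)\prod_e\frac{(Cd\lambda/N)^{k_e}}{k_e!}.$$

Now $(d/N)^k/k!$ is the expected number of ways to choose $k$ parallel edges of $X'$. So the sum of $u$ over diagrams on a node set $U$ is an expectation over $X'$ of a sum over subgraphs of $X+X'$. The inner sum is at most
$$(1+C\lambda)^{e(U)}\prod_{i\in U}C\rho_i\le\omega_q(U).$$
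Lemma 6(c) with $j=1,2$ gives the following bounds for sums over polymers:
$$\sum u(\Gamma)e^{|\Gamma|}=O_p(1),\qquad\sum_{\Gamma\text{ not a cycle}}u(\Gamma)+\sum_{|\Gamma|>L}u(\Gamma)=O_p(1/N).\tag{17}$$

Families of polymers of total size above $n_0$ contribute at most $e^{-n_0}\exp(\sum u(\Gamma)e^{|\Gamma|})$. Up to $O_p(1/N)$, the sum in (14) is thus the sum of $\prod w(\Gamma)$ over all families of disjoint cycles, each with at most $L$ nodes.

Take two distinct cycles that share a node. Merge their common solid edges and add their dashed multiplicities. The result is a polymer that is not a cycle. It arises from at most $4^{\#\text{edges}}$ pairs, and $u(\Gamma)u(\Gamma')$ is bounded by its weight $u$ with a larger constant $C$. By (17), intersecting pairs have total weight $O_p(1/N)$.

The same argument applies to a cycle that contains a dashed edge and is paired with itself. So the sum of $w(\Gamma)^2$ over such cycles is also $O_p(1/N)$. We may therefore drop disjointness and obtain
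$$e^{-F}p_{\rm near}=e^{\Sigma}\prod_{\text{solid cycles},\ |\Gamma|\le L}(1+w(\Gamma))+O_p(1/N).\tag{18}$$
Here $\Sigma$ is the sum of $w$ over cycles with at most $L$ nodes and at least one dashed edge.

**Step 4: the determinant.** For a directed path $P$ of $X$, put $u(P)=(C\lambda)^{|P|-1}\prod_{i\in P}C\rho_i$. For $q\ge1+20/\varepsilon$, Lemma 6(d) gives w.h.p.
$$\frac{Cd\lambda}N\sum_{|P|\le2L}u(P)\,d^{20|P|/\varepsilon}\le\frac12.\tag{19}$$
Consequently the series
$$-\frac12\log\det(I+J\chi)=\sum_{k\ge1}\frac{(-1)^k}{2k}\operatorname{tr}(J\chi)^k$$
converges absolutely after expansion into $k$-tuples of paths.

Since $d^{20L/\varepsilon}\ge N^2$, tuples with more than $L$ nodes in total contribute $O(N^{-2})$. By (10), tuples in which two paths meet contribute at most
$$\sum_{k\ge2}k^22^{-(k-2)}\Big(\frac{Cd\lambda}N\Big)^2\sum_ir_i^2=O_p(1/N).$$

In each remaining tuple, join consecutive paths by dashed edges. This produces exactly the cycles in $\Sigma$. Each appears $2k$ times, except for a dashed self-loop and a doubled dashed edge. These appear $k$ times, which matches their factors $1/2$ in $f_\Gamma$. Hence
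$$\Sigma=-\tfrac12\log\det(I+J\chi)+O_p(1/N).$$

Finally, for a solid cycle,
$$1+w(\Gamma)=\mathbb E_\nu\prod_{ij\in\Gamma}(1+\tilde z_i^\top G_{ij}\tilde z_j)\ge c.$$
To see this, bound one factor below by $c$; the remaining path has expectation one. Thus (17) and (19) give $\Lambda=O_p(1)$, and the additive error in (18) is also a relative error. ∎

We next need a counting fact. Let $h(Z)$ be the Hamming distance from $Z$ to the nearest relabeling of $Z^*$. Call two nodes a *conflict* if they share a cluster in $Z$ but not in $Z^*$. Then
$$\text{an assignment with at most }K\text{ clusters has at least }\beta h(Z)/4\text{ disjoint conflicts.}\tag{20}$$
Indeed, remove a maximal family of $n$ disjoint conflicts. If $n\ge\beta N/4$, we are done. Otherwise every true cluster survives, and different true clusters use disjoint sets of labels. Each then uses exactly one label, so $h(Z)\le2n$.

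**Lemma 8.** *W.h.p.,*
$$\sum_{h(Z)>2n_0}\sup_\theta p(X,Z\mid\theta)+\sum_{\operatorname{err}(Z)\le2n_0}\ \sup_{\theta:\,\|\Theta-\Theta^*\|_\infty>\delta\lambda}p(X,Z\mid\theta)\le e^{-c'N}p(X,Z^*\mid\theta^*).$$

*Proof.* For fixed $Z$ and $\Theta$,
$$\mathbb E\sqrt{\frac{p(X\mid Z,\Theta)}{p(X\mid Z^*,\Theta^*)}}\le e^{-H/2},\qquad H=\sum_{i<j}\Big(\sqrt{\pi_{z_iz_j}}-\sqrt{\pi^*_{z_i^*z_j^*}}\Big)^2.$$
By (A1), the pairs incident to the two nodes of a conflict contribute at least $cs$ to $H$. So (20) gives $H\ge cs\,h(Z)$.

In the second sum, at least $cN^2$ correctly assigned pairs use an entry of $\Theta$ that is off by more than $\delta\lambda$. There $H\ge csN$.

Given $Z$, the likelihood depends on $X$ only through the block edge counts, which take at most $N^{2K^2}$ values. Up to a factor two, each supremum over $\Theta$ is thus attained on a deterministic list of that length. Comparing the entropies of $\bar z$ and $\gamma^*$ also gives
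$$\sup_\gamma p(Z\mid\gamma)\le e^{Ch(Z)+o(N)}p(Z^*\mid\gamma^*).$$

For $h>2n_0$, at most $K!\,(eK/(\delta'\lambda))^h$ assignments have $h(Z)=h$. By (A2), the factor $e^{-csh}$ dominates this count. In the second sum, $e^{-csN}$ dominates $K^N$. Now apply $\sqrt{\sum x_i}\le\sum\sqrt{x_i}$ and Markov's inequality. ∎

To finish the proof of Theorem 2, write
$$p(X\mid\theta)=\sum_\sigma p_{\rm near}(\sigma\theta)+\sum_{h(Z)>2n_0}p(X,Z\mid\theta).$$
Lemmas 7 and 8 cover every term except those with $\|\Theta-\Theta^*\|_\infty\le\delta\lambda$ and $\|\eta-\eta^*\|_\infty>\delta$.

In that case, for small $\delta'$, every $Z$ with $\operatorname{err}(Z)\le2n_0$ satisfies $p(Z\mid\eta)\le e^{-cN}p(Z\mid\eta^*)$. Hence
$$p_{\rm near}(\eta,\Theta)\le e^{-cN}p_{\rm near}(\eta^*,\Theta)\le O_p(1)\,e^{F(\hat\theta)-cN}.$$
Proposition 1 gives $F(\hat\theta)\le F(\theta^*)+Ne^{-cs}$, and Lemma 7 gives $e^{F(\theta^*)}\le O_p(1)\,p(X\mid\theta^*)$. These terms therefore belong to the exponential remainder in (6). ∎

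## D Proof of Theorem 3

In the supremum norm, the derivatives of the BP map up to order four are polynomially bounded in $d+\max_id_i\le\max_iR_i$. By Step 3 of Appendix B, the identity minus the linearization of BP has an inverse of norm $O(\max_iR_i)$.

Differentiate the fixed-point equation repeatedly. All derivatives up to order four of the log-messages and log-beliefs are then bounded by a fixed power of $\max_iR_i$, and this power does not depend on $q$. Derivatives of $V_i$ retain the factor $\rho_i$. Thus (17) and (19) also bound the termwise derivatives of (5), up to such a power.

By (10) and (11), we can choose $q$ so large that, uniformly on $\mathcal U$,
$$N^{-1}\|\nabla^3F\|+N^{-1}\|\nabla^4F\|+\|\nabla\Lambda\|+\|\nabla^2\Lambda\|=O_p(N^{\varepsilon/3}).\tag{21}$$

Integrating (6) and using the invariance of the prior gives
$$p(X\mid K)=(1+O_p(1/N))\,K!\int_{\mathcal U}e^{F+\Lambda}p(\theta)\,d\theta+O_p\big(e^{F(\hat\theta)-c'N}\big).$$
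By strong concavity, we may restrict the integral to $\|\theta-\hat\theta\|\le N^{-1/2}\log N$, with a superpolynomially small relative error.

Expand around $\hat\theta$. The cubic term of $F$ and the linear term of $\Lambda+\log p$ form an odd function of size $O_p(N^{-1/2+\varepsilon/3}\log^3N)$. Its first power integrates to zero against the Gaussian factor. Its square and the Taylor remainders are $O_p(N^{-1+\varepsilon})$.

The Gaussian integral gives (7). The exponential remainder is negligible because $\log p(\hat\theta)\ge-o(N)$. ∎

## E Proof of Theorem 4

We first analyze the spectral step, which is used in both remaining proofs.

**Lemma 9.** *W.h.p., Step 2 of Algorithm 1 returns $\hat K=K$ and an assignment with $h(Z)\le CN/s$.*

*Proof.* We use the following case of Le et al. (2017, Theorem 2.1). Suppose edges are independent with probabilities at most $d/N$. Delete the edges at any set of at most $10N/d$ nodes, leaving a graph $X^\circ$ of maximum degree $d'$. Then, with probability at least $1-1/N$, simultaneously for all such sets,
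$$\|X^\circ-\mathbb EX\|_{\rm op}\le C(\sqrt d+\sqrt{d'}).$$

The nodes trimmed in Step 1 are atypical, so the result applies. With $P_{ij}=\pi^*_{z_i^*z_j^*}$, it gives
$$\|X^\circ-P\|_{\rm op}\le C\sqrt d,\qquad\|\hat P-P\|_F^2\le Cd.\tag{22}$$
Restricting the centers to rows loses at most a factor two in cost. The search therefore stops by $k=K$.

At the stopping point, the matrix of assigned centers is within squared Frobenius distance $Cd$ of $P$. Rows of $P$ from different clusters have squared distance at least $cds/N$. There are thus at most $CN/s$ disjoint conflicts, and (20) gives $h(Z)\le CN/s$. This is impossible with fewer than $K$ clusters. ∎

Let $p^+(X\mid j)$ be the part of $p(X\mid j)$ that comes from assignments with no empty cluster.

**Lemma 10.** *For fixed $j>K$ and every $\epsilon>0$,*
$$p^+(X\mid j)=O_p\big(N^{-aK(j-K)+\epsilon}\big)\,p(X\mid K).$$

*Proof.* We construct an event $\mathcal A$ that is likely under the true model and unlikely under the prior predictive law with $j$ occupied clusters. Write $\tilde O$ for bounds up to powers of $\log N$, and fix a small $\tau>0$.

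**The event.** Split the edges by independent fair coins into $X_1$ and $X_2$. Use the spectral step on $X_1$, with $k=K$, to color the nodes with 1-of-$K$ vectors $o_i$.

Given any $(Z,\pi)$ with cluster sizes $n_u$, put
$$v_u=\frac12\sum_i\pi_{uz_i}o_i\in\mathbb R^K.$$
Under the true model, Lemma 9 applies to $X_1$ after increasing $C_0$. It shows that w.h.p. $v_1,\dots,v_K$ lie in $[0,d]^K$ at mutual distances at least one.

For any points $\xi_1,\dots,\xi_K$ with these two properties, define
$$f_0(v)=\prod_k\|v-\xi_k\|^2,\qquad h_k(v)=\prod_{l\ne k}\frac{\|v-\xi_l\|^2}{\|\xi_k-\xi_l\|^2},$$
$$f_k(v)=h_k(v)\big(1-\nabla h_k(\xi_k)^\top(v-\xi_k)\big).$$
The polynomial $f_k$ has degree below $2K$. At $\xi_l$, it has value $\mathbb I(k=l)$ and zero gradient. If $\varphi(v)$ indexes a point $\xi_k$ nearest to $v$, then, uniformly in $v$ and $\xi$,
$$|f_k(v)-\mathbb I(\varphi(v)=k)|=O(f_0(v)).\tag{23}$$

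Replace each monomial $\prod_l(v^{(l)})^{r_l}$ of $f_k$ by the number of stars in $X_2$ with $r_l$ ordered leaves of color $l$, for every $l$. Call the resulting statistic $T_k$, for $0\le k\le K$. Similarly, obtain $T_{kl}$ from $f_k(v)f_l(v')$ by counting ordered pairs of disjoint stars whose centers are adjacent.

Let $\mathcal A$ be the event that the maximum degree of $X$ is at most $\log N$ and that, for some $\xi$,
$$|T_0|,\quad|T_k-N\gamma^*_k|,\quad|T_{kl}-\tfrac12N\gamma^*_k\gamma^*_lc^*_{kl}|\ \le\ N^{1/2+\tau}\qquad(1\le k,l\le K).$$

**Concentration under any block model.** Fix $(Z,\pi)$ with no empty cluster. The degree condition has superpolynomially small probability unless
$$n_t\pi_{ut}\le\log^2N\quad\text{for all }u,t.\tag{24}$$
Assume (24), and condition on an $X_1$ of maximum degree at most $\log N$. Abbreviate $\pi_{z_iz_{i'}}$ to $\pi_{ii'}$. The edges of $X_2$ are independent, with probabilities
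$$\pi'_{ii'}=(1-X_{1,ii'})\,\frac{\pi_{ii'}}{2-\pi_{ii'}}.$$

Summing block by block and using (24) shows that
$$\sum|\pi'_{ii'}-\pi_{ii'}/2|,\quad\sum\pi_{ii},\quad\sum\pi_{ii'}^2,\quad\sum\pi_{ii'}\pi_{i'i''}\pi_{i''i}$$
are all $\tilde O(1)$. The last three sums control coincidences among the nodes of stars and double stars. Up to $\tilde O(1)$, the conditional means of $T_k$ and $T_{kl}$ are therefore
$$\sum_un_uf_k(v_u)\qquad\text{and}\qquad\frac12\sum_{u,t}n_un_t\pi_{ut}f_k(v_u)f_l(v_t).\tag{25}$$

The $2r$-th central moment of each tree count is $\tilde O(N^r)$. Indeed, a term vanishes unless every copy of the tree shares an edge with another copy. The union then has at most $r$ components, each contributing $\tilde O(N)$ by (24).

Thus all these finitely many counts are within $N^{1/2+\tau/2}$ of their means, except with superpolynomially small probability. The coefficients of the $f_k$ are bounded, so this controls the statistics for all $\xi$ at once. Taking $\xi_k=v_k$ shows that $\mathcal A$ holds w.h.p. under the true model.

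For general $(Z,\pi)$, combine (23) and (25). The probability of $\mathcal A$ is superpolynomially small unless (24) holds and some map $\phi:\{1,\dots,j\}\to\{1,\dots,K\}$ satisfies
$$\sum_{\phi(u)=k}n_u=N\gamma_k^*+\tilde O(N^{1/2+\tau}),\qquad\sum_{\phi(u)=k,\ \phi(t)=l}n_un_t\pi_{ut}=N\gamma_k^*\gamma_l^*c^*_{kl}+\tilde O(N^{1/2+\tau}).\tag{26}$$

**Prior mass.** Fix $\phi$. The merged cluster sizes are Dirichlet-multinomial, so the first condition in (26) has probability $\tilde O(N^{-(K-1)(1/2-\tau)})$.

For each $k\le l$, select a largest term of the second sum in (26). It is at least $c'N$. By (24), both of its clusters have size at least $c'N/\log^2N$, and its entry $\pi_{ut}$ lies between $c'/N$ and $\tilde O(1/N)$.

Given $Z$ and the unselected entries, (26) confines each selected entry to an interval of length $\tilde O(N^{-3/2+\tau})$. Under the beta prior, this has probability $\tilde O(N^{-a-1/2+\tau})$.

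Each $\phi^{-1}(k)$ also contains a cluster of size at least $c'N$. Exactly $K(K+1)/2+K(j-K)$ entries of $\pi$ involve one of these $K$ clusters, so at least $K(j-K)$ of them are unselected. By (24), each is $\tilde O(1/N)$, which has probability $\tilde O(N^{-a})$.

There are finitely many choices of $\phi$ and of the selected indices. Multiplying the bounds gives
$$\mathbb E\left[\mathbb I_{\mathcal A}\frac{p^+(X\mid j)}{p(X\mid\theta^*)}\right]=\tilde O\big(N^{-D/2-aK(K+1)/2-aK(j-K)+D\tau}\big).$$
On the other hand, Theorems 2 and 3 give
$$p(X\mid\theta^*)=O_p\big(N^{D/2+aK(K+1)/2}\big)\,p(X\mid K).$$
Apply Markov's inequality and take $\tau<\epsilon/D$. ∎

To prove Theorem 4, group the assignments by their occupied clusters. This gives the exact identity
$$p(X\mid K')=\sum_{j\le K'}\binom{K'}j\frac{g(K')}{g(j)}\,p^+(X\mid j),\qquad\frac{g(K')}{g(j)}\asymp N^{-\alpha(K'-j)}.$$

Assignments with fewer than $K$ occupied clusters have $h(Z)>2n_0$. By Lemma 8 and Theorem 3, their contribution is exponentially smaller than $p(X\mid K)$. This proves the claim for $K'<K$, and it lets us replace $p^+(X\mid K)$ by $p(X\mid K)$.

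By Lemma 10, the ratio of a term with $j>K$ to the term with $j=K$ is $O_p(N^{-(j-K)(aK-\alpha)+\epsilon})$ for every $\epsilon>0$. This proves (8). It also gives $p(X\mid K')/p(X\mid K)=O_p(N^{-\alpha(K'-K)})$, and hence consistency. ∎

## F Proof of Theorem 5

By Lemma 9, we may relabel so that the assignment from Step 2 has at most $CN/s$ errors. Put $y_k^*=(\gamma_l^*(c^*_{kl}-\hat d))_l$. These vectors are at least $cd\lambda$ apart. By (22), the centers fixed in Step 3 are within $C(d\lambda/s+\sqrt d)\le\delta d\lambda$ of them.

For $i\notin W$, the vector $y_i(Z^*)$ is within $C\delta d\lambda$ of $y^*_{z_i^*}$. If the current assignment has $n\le CN/s$ errors, the differences $y_i(Z)-y_i(Z^*)$ are the rows of
$$(X^\circ-P)(Z-Z^*)+\big(P-\hat d\,\mathbf1\mathbf1^\top/N\big)(Z-Z^*).$$
Every row of the second matrix has norm at most $Cd\lambda/s$. The first matrix has squared Frobenius norm at most $Cdn$. So at most $Cn/(\delta^2s)\le n/2$ of its rows have norm above $\delta d\lambda$.

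One round therefore leaves at most $|W|+n/2$ errors, and Step 3 ends with at most $2|W|+1\le n_0$ errors. By Cauchy–Schwarz and the bound $\sum_id_i^2\le Cd^2N$, which holds w.h.p., the erroneous nodes meet at most $Ne^{-cs}$ edges. The initial parameter in Step 4 thus lies in $\mathcal U$.

By Proposition 1, $O(\log N)$ EM steps, each with $O(\log N)$ BP sweeps, determine $\hat\theta$ and its messages to any fixed inverse polynomial accuracy. The errors of the inexact E-steps do not accumulate, because EM is a contraction. By (21), finite differences of $\nabla F$ with step $N^{-3}$ give the Hessian accurately enough. Each sweep costs $O(N+|E|)$ operations.

W.h.p., the cutoff computed from $\hat d$ lies between $L$ and $2L$. By (17) and (19), using it changes $\Lambda$ by $O_p(1/N)$. The expected number of paths with at most $2L$ nodes is at most $2LNd^{2L}=O(N^{1+\varepsilon/2})$. Enumerating them computes both terms of (5) within the stated time. Theorem 3 completes the proof. ∎
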